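# The Price of Heterogeneity: Correlation Can Reverse the Lasso Crescent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does the Lasso still prefer heterogeneous effect sizes when the predictors are correlated? For independent Gaussian predictors and linear sparsity, Wang, Yang and Su proved that widely separated effects give the best trade-off between true and false positives and that, without noise, equal effects give the worst. We show how both statements break down for noiseless Gaussian designs with block-diagonal covariance.

First, for every sampling ratio and sparsity ratio, strongly correlating an arbitrarily small fraction of the predictors in pairs reverses the ranking. On any fixed range of penalties the curve for equal effects barely moves. Except at very low power, the curve for highly heterogeneous effects becomes essentially as bad as any that an independent design allows at any noise level.

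Second, for effects with random signs and any repeated block other than the identity, equal effects are not least favorable once $k\le p/2$ and $n\ge Ck\log(ep/k)$, where $C$ depends on the block.

Third, for random signs and predictors paired with correlation $\rho$, we find the exponential rate at which the false discovery proportion decays for large $n/p$, at powers above $k/p$. If $\rho\le 0.3111\ldots$ and $k/p\le1/4$, maximal heterogeneity attains the best rate. For every larger $\rho$, it fails to do so when $k/p$ is small.

## 1 Introduction

We study variable selection in the linear model $y=X\beta$, where $X$ is an $n\times p$ design, $\beta$ has $k$ nonzero entries, and $n,p,k$ grow proportionally. There is no noise, so the errors we count cannot be blamed on weak signals. The Lasso (Tibshirani, 1996) selects the support of

$$
\widehat\beta(\lambda)=\arg\min_b\ \tfrac12\|y-Xb\|^2+\lambda\|b\|_1 .
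$$

The true positive proportion $\mathrm{TPP}_\lambda$ is the fraction of the $k$ true variables that are selected. The false discovery proportion $\mathrm{FDP}_\lambda$ is the fraction of selected variables that are null.

Wang, Yang and Su (2022), hereafter WYS, found that the magnitudes of the nonzero coefficients matter a great deal. For a design with independent Gaussian entries, every noiseless TPP–FDP curve lies in a region they call the Lasso Crescent. Widely separated magnitudes approach its lower boundary, and equal magnitudes attain its upper boundary. Their simulations show the same ordering on autoregressive and genotype designs. One might therefore hope that the two extremal priors remain extremal under correlation, even if the boundaries move.

We show that they do not, and we measure how much correlation it takes.

1. A small fraction of nearly collinear pairs is enough to exchange the roles of the two priors, for every $n/p$ and $k/p$ (Theorem 1).
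2. With random signs, the upper-boundary theorem fails for every repeated correlation block other than the identity, however weak, when $k\le p/2$ and $n\gtrsim k\log(ep/k)$ (Theorem 2).
3. The lower-boundary theorem is sturdier. For paired predictors, random signs and sparse signals, it survives on the exponential scale in $n/p$ up to a sharp critical correlation (Theorem 3).

The cause of the reversal is visible in a single pair. Take two columns with correlation $-(1-\gamma)$, where $\gamma$ is small, and give each the coefficient $M$. Together they contribute a vector of length about $M\sqrt{2\gamma}$ to the response. Its inner product with either column is only about $\gamma M$. The Lasso therefore leaves this vector in the residual until $\lambda$ is far below its length. Even after both variables enter, the pair contributes about $2\lambda^2/\gamma$ to the squared residual.

When all effects are equal, this cost arrives after nearly everything else has been selected. When they are heterogeneous, cancelling pairs among the large effects drown the smaller effects before those can enter.

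Several ingredients of this picture are known. Signal cancellation is discussed by Wasserman and Roeder (2009) and Jin, Zhang and Zhang (2014). Ke and Wang (2022) use paired designs to compare selection methods under sublinear sparsity. Van de Geer (2018) and Bellec (2018) relate the large-signal bias of the Lasso to compatibility constants. Celentano, Montanari and Wei (2023) characterize the Lasso under general Gaussian designs. To our knowledge, none of this work determines whether the extremal priors of WYS stay extremal.

Our proofs use a block version of the leave-one-out method (El Karoui et al., 2013; Javanmard and Montanari, 2018). They need state evolution only for independent designs.

### 1.1 Organization

Section 2 presents the reversal and the failure of the upper boundary. Section 3 identifies the critical correlation. Section 4 proves the theorems, and Section 5 discusses what remains open. Three technical lemmas are proved in the appendix.

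## 2 The Reversed Crescent

The following working hypotheses are in force throughout.

*Design.* The rows of $X$ are independent $\mathcal N(0,\Sigma/n)$ vectors, and $n/p\to\delta\in(0,\infty)$. The correlation matrix $\Sigma$ is block diagonal. Its blocks come from a fixed finite list of positive definite matrices, each occupying a positive limiting fraction of the columns.

*Coefficients.* The $\beta_j$ are independent of $X$ and are i.i.d. copies of a bounded variable $\Pi$ with $\mathbb P(\Pi\ne0)=\epsilon\in(0,1)$. We say that $\Pi$ has *random signs* if it is symmetric.

*Penalty.* The penalty ranges over an arbitrary fixed compact interval $\Lambda\subset(0,\infty)$.

We write "w.h.p." for "with probability tending to one as $n,p\to\infty$, all other parameters being fixed."

The two priors of WYS are as follows. The homogeneous prior $\Pi^\nabla$ equals $1$ with probability $\epsilon$; its scale is immaterial without noise. The heterogeneous prior $\Pi^\Delta$ takes each of the values $M,M^2,\dots,M^m$ with probability $\epsilon/m$. Both are zero otherwise. We keep the same names for their versions with random signs.

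Our benchmark is the design $\Sigma=I$. Let $Z$ be standard normal and independent of $\Pi$, and let $\mathrm{soft}(\cdot,\vartheta)$ denote soft thresholding at $\vartheta$. At noise level $\sigma$, let $(\tau_*,\vartheta)$ solve the state evolution equations

$$
\tau_*^2=\sigma^2+\frac1\delta\,\mathbb E\big(\mathrm{soft}(\Pi+\tau_*Z,\vartheta)-\Pi\big)^2,\qquad
\lambda=\vartheta\Big(1-\frac1\delta\,\mathbb P(|\Pi+\tau_*Z|>\vartheta)\Big).\tag{2.1}
$$

Taking $\sigma=0$, define the continuous functions

$$
\mathrm{tpp}_\lambda(\Pi)=\mathbb P\big(|\Pi+\tau_*Z|>\vartheta\mid\Pi\ne0\big),\qquad
\mathrm{fdp}_\lambda(\Pi)=\mathbb P\big(\Pi=0\mid|\Pi+\tau_*Z|>\vartheta\big).
$$

When $\Sigma=I$, these are the limits in probability of $\mathrm{TPP}_\lambda$ and $\mathrm{FDP}_\lambda$, uniformly on $\Lambda$ (Su, Bogdan and Candès, 2017, Lemma A.2).

### 2.1 Most heterogeneous effect sizes

Let $\Sigma(\xi,\gamma)$ consist of $\lfloor\xi p\rfloor$ pairs with correlation $-(1-\gamma)$, all remaining columns being independent. Put

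$$
q^{\max}(u)=\min\{1-\epsilon,\ 1-\epsilon u/\delta\}.
$$

The first term is the FDP of random guessing. The second is the FDP of a model with $n$ variables and power $u$. Wang, Yang, Bu and Su (2020) showed that $q^{\max}$ is the upper edge of the region attainable under $\Sigma=I$, over all priors and all noise levels.

**Theorem 1.** *Fix $\delta>0$, $\epsilon\in(0,1)$ and $\eta>0$, and let $\Sigma=\Sigma(\xi,\gamma)$.*

*(a) For every prior $\Pi$ and every $\Lambda$, there is $\xi_0>0$ such that, for all $0<\xi\le\xi_0$ and all $\gamma\in(0,1)$, w.h.p.*

$$
|\mathrm{TPP}_\lambda(\Pi)-\mathrm{tpp}_\lambda(\Pi)|+|\mathrm{FDP}_\lambda(\Pi)-\mathrm{fdp}_\lambda(\Pi)|\le\eta\quad\text{for all }\lambda\in\Lambda .
$$

*(b) For every sufficiently small $\xi>0$, there are $\gamma\in(0,1)$, $m_0$ and $M_0$ with the following property. For all $m\ge m_0$, all $M\ge M_0$ and every $\Lambda$, w.h.p.*

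$$
\mathrm{FDP}_\lambda(\Pi^\Delta)\ge q^{\max}\big(\mathrm{TPP}_\lambda(\Pi^\Delta)\big)-\eta
$$

*for all $\lambda\in\Lambda$ with $\mathrm{TPP}_\lambda(\Pi^\Delta)\ge\eta$.*

In part (a), $\xi_0$ depends on the prior but not on $\gamma$. We may therefore apply (a) to $\Pi^\nabla$ and then choose $\gamma$ by (b). This gives one design that works for all large $m$ and $M$.

**Corollary 1.** *Fix $\delta,\epsilon$ and $\Lambda$. There are $\nu>0$ and a design $\Sigma(\xi,\gamma)$, with $\xi$ as small as we wish, such that the following holds w.h.p. for all large $m,M$ and every compact $\Lambda'\subset(0,\infty)$. If $\lambda\in\Lambda$, $\lambda'\in\Lambda'$ and $|\mathrm{TPP}_\lambda(\Pi^\nabla)-\mathrm{TPP}_{\lambda'}(\Pi^\Delta)|<\nu$, then*

$$
\mathrm{FDP}_\lambda(\Pi^\nabla)<\mathrm{FDP}_{\lambda'}(\Pi^\Delta)-\nu .
$$

*Proof.* In (2.1), a true variable crosses the threshold with strictly higher probability than a null. Since $\lambda>0$, the overall crossing probability is below $\delta$. Hence $\mathrm{fdp}_\lambda<q^{\max}(\mathrm{tpp}_\lambda)$. By compactness, this gap and $\mathrm{tpp}_\lambda$ are bounded away from zero on $\Lambda$. Apply Theorem 1 with $\eta$ and $\nu$ small. ∎

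**Remark.** The proof of (b) uses only that a suitable small fraction of the effects exceeds all the others by a large factor, and it also works with random signs. Thus, starting from equal effects, one can ruin selection on this design merely by making a few of them stronger.

### 2.2 Least heterogeneous effect sizes

Theorem 1 uses strong correlations. To break the upper boundary, any correlation will do.

**Theorem 2.** *Let $\Sigma_0\ne I$ be a positive definite $B\times B$ correlation matrix, and let $\Sigma=\mathrm{diag}(\Sigma_0,\dots,\Sigma_0)$. Suppose either that the signs are random, or that they are positive and $\Sigma_0$ has no negative entry. There are $c_0,C_0>0$, depending only on $\Sigma_0$, with the following property.*

*If $\epsilon\le1/2$ and $\delta\ge C_0\,\epsilon\log(e/\epsilon)$, then there are an $\epsilon$-sparse prior $\Pi$ with two nonzero magnitudes and penalties $\lambda,\lambda'$ such that w.h.p.*

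$$
\mathrm{TPP}_\lambda(\Pi^\nabla)>2\,\mathrm{TPP}_{\lambda'}(\Pi),\qquad
\mathrm{FDP}_\lambda(\Pi^\nabla)<e^{-c_0\delta/\epsilon}\,\mathrm{FDP}_{\lambda'}(\Pi).
$$

For $\Sigma_0=I$, WYS prove that such an event has vanishing probability. With random signs, their upper-boundary theorem therefore characterizes independence among repeated-block designs. The violation we construct occurs early on the path, and it includes cases with $p\gg n$.

## 3 The Critical Correlation

We now ask how much correlation the lower boundary can tolerate. In this section all columns come in pairs with correlation $\rho\in(0,1)$, and all priors have random signs.

For a target power $u$, let

$$
\mathrm{FDP}^*(\Pi)=\inf\{\mathrm{FDP}_\lambda(\Pi):\lambda\in\Lambda,\ \mathrm{TPP}_\lambda(\Pi)\ge u\},
$$

where $\Lambda$ is any sufficiently large compact interval. How large may depend on the prior. Define

$$
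J=\frac{1-\rho}{2(1+\rho)},\qquad \kappa=\frac{\rho^2}{1-\rho^2},\qquad
I^\Delta=\frac{J}{\epsilon u+\kappa\epsilon^2u^2},\qquad
\Gamma=\frac{2\rho}{1-\rho}-(1-\rho^2).
$$

The function $\Gamma$ increases with $\rho$. It vanishes at $\rho^*=0.3111\ldots$, the root in $(0,1)$ of

$$
\rho^3-\rho^2-3\rho+1=0 .
$$

**Theorem 3.** *Fix $\rho\in(0,1)$, $\epsilon\le1/4$ and $u\in(\epsilon,1)$. For every $\eta>0$ there is $K=K(\rho,\epsilon,u,\eta)$ such that the following hold for all $\delta\ge K$.*

*(a) If $m,M\ge K$, then w.h.p. $\big|\delta^{-1}\log\mathrm{FDP}^*(\Pi^\Delta)+I^\Delta\big|\le\eta$.*

*(b) If $\rho\le\rho^*$, then every prior satisfies $\mathrm{FDP}^*(\Pi)\ge e^{-\delta(I^\Delta+\eta)}$ w.h.p.*

*(c) If $\rho>\rho^*$ and $\epsilon u<\Gamma/(2\kappa)$, there are a prior $\Pi$ with three nonzero magnitudes and a number $\eta_0>0$, depending only on $\rho,\epsilon,u$, such that w.h.p.*

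$$
\mathrm{FDP}^*(\Pi)\le e^{-\delta(I^\Delta+\eta_0)} .
$$

*If $\rho\ge1/2$ and $u$ is below but sufficiently close to $1-\epsilon/2$, the same conclusion holds with $\Pi=\Pi^\nabla$.*

The condition on $\epsilon u$ in (c) holds for all small $\epsilon$, so $\rho^*$ is sharp. At $\rho=1/2$ the covariance has condition number $3$. Even so, equal effects beat maximally heterogeneous ones at high power by a factor exponential in $n/p$.

## 4 Proofs

Write $X=\widetilde X\Sigma^{1/2}$, where $\widetilde X$ has i.i.d. $\mathcal N(0,1/n)$ entries. Put

$$
h=\beta-\widehat\beta,\qquad r=Xh,\qquad s=X^\top r/\lambda\in\partial\|\widehat\beta\|_1,\qquad \tau=\|r\|/\sqrt n .
$$

The Lasso solution is almost surely unique, and $r$ is the projection of $y$ onto $\{v:\|X^\top v\|_\infty\le\lambda\}$ (Tibshirani and Taylor, 2012; Tibshirani, 2013). In particular, $\|r\|\le\|y\|$. Comparison with $b=0$ gives $2\lambda\|\widehat\beta\|_1\le\|y\|^2$.

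For a block $G$, let $r^G(v)$ be the Lasso residual for the design $X_{-G}$ and the response $X_{-G}\beta_{-G}+v$. Define $W_G=X_G^\top r^G(0)$.

**Lemma 1.** *(a) If $G=\{j\}$, there is $\chi_j\in[0,\|X_j\|^2]$ such that $j$ is selected if and only if $|W_j+\chi_j\beta_j|>\lambda$.*

*(b) Let $\psi(\lambda,\beta,w)$ be bounded and measurable, and Lipschitz in $(\lambda,w)$ uniformly in $\beta$. Averaging over the blocks of a given type $\Sigma_0$,*

$$
\sup_{\lambda\in\Lambda}\Big|\operatorname{Ave}_G\psi(\lambda,\beta_G,W_G)-\mathbb E_{\beta_0,Z}\,\psi\big(\lambda,\beta_0,\tau(\lambda)\Sigma_0^{1/2}Z\big)\Big|\xrightarrow{\ \mathbb P\ }0 .
$$

*Here $\beta_0$ has i.i.d. entries with law $\Pi$, and $Z$ is an independent standard normal vector.*

We apply (b) to indicators by sandwiching them between Lipschitz functions. This changes the radii or thresholds involved by an arbitrarily small amount.

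**Lemma 2.** *For each $c\in(0,1)$ there is $C=C(c,\delta)$ such that w.h.p. $\|\widetilde X\|\le C$ and*

$$
\|v\|\le C\|\widetilde Xv\|\quad\text{whenever }\|v\|_0\le(1-c)n,\qquad
\|v\|\le C\big(\|\widetilde Xv\|+\|v\|_1/\sqrt n\big)\quad\text{for all }v .
$$

The third lemma reduces the Lasso to a problem in one block. For a *field* $g\in\mathbb R^B$, let $b$ solve

$$
\lambda s=g+\Sigma_0(\beta-b),\qquad s\in\partial\|b\|_1 .\tag{4.1}
$$

Then $\lambda s$ is the projection of $\Sigma_0\beta+g$ onto $[-\lambda,\lambda]^B$ in the norm $\|v\|_*=\|\Sigma_0^{-1/2}v\|$. Hence $b$ and $\lambda s$ are Lipschitz in $g$, with a constant depending only on $\Sigma_0$. Since $\Sigma_0$ has unit diagonal, $\|v\|_\infty\le\|v\|_*$.

**Lemma 3.** *Let $\Sigma=\mathrm{diag}(\Sigma_0,\dots,\Sigma_0)$. Suppose that $|\Pi|\le L\lambda$ for all $\lambda\in\Lambda$, and put $\theta=\epsilon\log(e/\epsilon)/\delta$. There is $C=C(\Sigma_0,L)$ such that, if $\theta\le1/C$, the following holds w.h.p. For every $\lambda\in\Lambda$ and all but $o(p)$ blocks, $(\widehat\beta_G,s_G)$ solves (4.1) with a field $g_G$ satisfying*

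$$
\|g_G-W_G\|_*\le C\theta\,(\lambda+\|W_G\|_*).
$$

*The same holds with $\theta=1/\delta$ and $C=C(\Sigma_0)$, with no dependence on $L$.*

We also use a consequence of the symmetry of balls. If $W\sim\mathcal N(0,\tau^2\Sigma_0)$, then

$$
\mathbb P(\|W-g\|_*\le t)\ge e^{-\|g\|_*^2/(2\tau^2)}\,\mathbb P(\tau\|Z\|\le t).\tag{4.2}
$$

Finally, we quote one known result.

**Lemma 4** (Bayati and Montanari, 2012; Miolane and Montanari, 2021). *Let $\Sigma=I$, add independent $\mathcal N(0,\sigma^2I)$ noise with $\sigma>0$ to the response, and fix $\lambda>0$. Let $(\tau_*,\vartheta)$ solve (2.1). Then, in probability:*

- *the empirical law of $(\beta_j,\widehat\beta_j)$ converges in Wasserstein-2 distance to the law of $(\Pi,\mathrm{soft}(\Pi+\tau_*Z,\vartheta))$;*
- *the empirical law of the subgradients $s_j$ converges weakly to the law of $(\Pi+\tau_*Z)/\vartheta$ clipped to $[-1,1]$.*

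### 4.1 The reversal

*Proof of Theorem 1(b).* Let $\zeta>0$ be small in terms of $\delta,\epsilon,\eta$. Take $\xi\le\zeta$ and $m\ge1/\zeta$, and set $t=M^{m-\lceil\zeta m\rceil}$. Call $j$ *strong* if $\beta_j>t$, in which case $\beta_j\ge Mt$. The probability that a true variable is strong lies in $[\zeta,2\zeta]$. All statements below hold w.h.p., uniformly on $\Lambda$.

Let $f=\mathbb P(|Z|>\lambda/\tau)$, with $\tau$ held fixed. For $a\le1/2$ we have $\mathbb P((1-a)x\le|Z|\le x)\le Ca$ uniformly in $x>0$. Lemma 1 therefore shows that a fraction $f+o(1)$ of the unpaired nulls is selected. We distinguish three cases.

*Case 1: $t\le\zeta\lambda$ or $\tau\ge\lambda/\zeta$.* If $t\le\zeta\lambda$, an unpaired variable that is not strong can be selected only when $|W_j|\ge(1-2\zeta)\lambda$. Paired and strong variables form a fraction $O(\zeta)$ of the true variables. Hence $\mathrm{TPP}\le f+C\zeta$. If $\tau\ge\lambda/\zeta$, the same inequality holds because $f\ge1-\zeta$.

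When $\mathrm{TPP}\ge\eta$, the ratio of false to true selections is thus at least $\frac{1-\epsilon}{\epsilon}(1-C\zeta/\eta)$. For small $\zeta$, this gives $\mathrm{FDP}\ge1-\epsilon-\eta$.

*Case 2: at least $(1-c)n$ variables are selected, where $c=10\zeta/\delta$.* For small $\zeta$,

$$
\mathrm{FDP}\ge1-\frac{k\,\mathrm{TPP}}{(1-c)n}\ge1-\frac{\epsilon\,\mathrm{TPP}}{\delta}-\eta .
$$

*Case 3: neither of the above.* We show that this case cannot occur when $\gamma$ is small and $M$ is large. Let $v=\Sigma^{1/2}h$, and let $T$ consist of the selected, strong and paired variables. Then $|T|\le(1-c/3)n$. Off $T$ we have $v_j=\beta_j\in[0,t]$. Moreover,

$$
\|\widetilde Xv\|=\|r\|\le\lambda\sqrt n/\zeta\le t\sqrt n/\zeta^2 .
$$

Lemma 2, applied to $v_T$, gives

$$
\|v\|^2\le C_\zeta\,t^2p,\tag{4.3}
$$

where $C_\zeta$ does not depend on $\gamma$, $m$ or $M$.

At least $2q$ pairs have two strong members, where $q=\xi\epsilon^2\zeta^2p/4$. If both fitted coefficients in such a pair $G$ are positive, then $s_G=(1,1)$. This is an eigenvector of the block with eigenvalue $\gamma$, so

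$$
\|\widetilde X_G^\top r\|^2=2\lambda^2/\gamma .
$$

On the other hand, $\|\widetilde X^\top r\|^2\le Cn\lambda^2/\zeta^2$. We can therefore choose $\gamma$ so small that fewer than $q$ pairs are of this kind.

Each of the remaining strong pairs has a coordinate with $h_j\ge Mt$, and hence $\|v_G\|^2\ge\gamma M^2t^2$. Thus $\|v\|^2\ge q\gamma M^2t^2$, which contradicts (4.3) for large $M$. ∎

*Proof of Theorem 1(a).* Fix $\lambda_0\in\Lambda$. We compare the paired and the independent problems with a slightly noisy reference problem. Let $z\sim\mathcal N(0,I_n)$ be independent of everything else. For $\nu\in(0,\min\{1,\lambda_0/2\})$, put

$$
\mathcal L_0(v)=\tfrac12\|\widetilde Xv+\nu z\|^2+\lambda_0\|\beta-v\|_1 .
$$

Denote its minimizer by $v^0$, the associated Lasso estimate by $b^0=\beta-v^0$, and the subgradient by $s^0$. Constants in this proof depend only on $\delta,\Pi,\lambda_0$.

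*Step 1: few reference variables are near the threshold.* Since $\mathcal L_0(v^0)\le\mathcal L_0(\beta)\le Cn$, Lemma 2 gives $\|v^0\|\le C\sqrt n$. Lemma 4 and (2.1), with $\sigma=\nu$, then give $\tau_*\le C$.

If $\vartheta$ exceeds a large constant, the crossing probability in (2.1) is at most $\delta/2$, which forces $\vartheta\le2\lambda_0$. Thus $\lambda_0\le\vartheta\le C$, and the crossing probability is at most $\delta(1-1/C)$.

Also $\tau_*\ge1/C$. Indeed, as $\tau_*\to0$, the expectation in (2.1) is at least $\mathbb E\min\{\Pi^2,\lambda_0^2\}-o(1)$.

By Lemma 4, there is therefore $c>0$ such that, for every small $a>0$, w.h.p.

$$
\#\{j:|s_j^0|\ge1-a\}\le(1-2c)n,\qquad
\#\{j:|s_j^0|\ge1-a\}-\#\{j:|b_j^0|>a\}\le Cap.\tag{4.4}
$$

Let $\mathcal P$ be the set of paired indices. The limiting law of $v^0_j$ has a bounded fourth moment, so Wasserstein convergence also gives $\|v^0_{\mathcal P}\|^2\le C\sqrt\xi\,p$ w.h.p.

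*Step 2: the paired solution nearly minimizes $\mathcal L_0$.* Let $|\lambda-\lambda_0|\le\nu$ and $\xi\le\nu^4$. The vector $v=\Sigma^{1/2}h$ minimizes

$$
\mathcal L(v)=\tfrac12\|\widetilde Xv\|^2+\lambda\|\beta-\Sigma^{-1/2}v\|_1 .
$$

Since $\|v\|_1\le2\|h\|_1\le Cn$, Lemma 2 gives $\|v\|\le C\sqrt n$. Let $v'$ be $v^0$ with its coordinates in $\mathcal P$ set to zero. With $C$ increasing from one inequality to the next,

$$
\mathcal L_0(v)\le\mathcal L(v)+C\nu n\le\mathcal L(v')+C\nu n\le\mathcal L_0(v')+C\nu n\le\mathcal L_0(v^0)+C\nu n .
$$

The first inequality uses $\|(\beta-v)_{\mathcal P}\|_1\le C\sqrt\xi\,n$. The third uses $\Sigma^{-1/2}v'=v'$. The fourth uses $\|v'-v^0\|\le C\nu\sqrt p$. No constant depends on $\gamma$. Optimality of $v^0$ now yields

$$
\tfrac12\|\widetilde X(v-v^0)\|^2\le\mathcal L_0(v)-\mathcal L_0(v^0)\le C\nu n .\tag{4.5}
$$

*Step 3: the selected sets nearly agree.* By (4.5), $\sum_{j\notin\mathcal P}(s_j-s_j^0)^2\le C\nu p$. Hence all but $C\nu p/a^2$ selected variables have $|s_j^0|\ge1-a$.

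For small $\nu$, this and (4.4) show that $v-v^0$ has at most $(1-c)n$ nonzero entries. Lemma 2 and (4.5) give $\|v-v^0\|^2\le C\nu p$. Therefore all but $C\nu p/a^2$ variables with $|b_j^0|>a$ are selected.

The selected set thus differs from $\{j:|b_j^0|>a\}$ in at most $C(a+\nu/a^2)p$ places, simultaneously for all $|\lambda-\lambda_0|\le\nu$. The same argument applies to the noiseless problem with design $\widetilde X$. Choosing $a$ and then $\nu$ small makes the two selected sets differ in an arbitrarily small fraction of places.

Cover $\Lambda$ by finitely many such intervals. The claim follows from the uniform convergence for $\Sigma=I$, because the limiting fraction of selected variables is bounded away from zero on $\Lambda$. ∎

### 4.2 The upper boundary

*Proof of Theorem 2.* Write $\Sigma_{lj}$ for the entries of $\Sigma_0$. Let

$$
\lambda_1=\max_j\sum_l|\Sigma_{lj}|>1 .
$$

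Fix a maximizing $j$ and an index $i\ne j$ with $\varrho=|\Sigma_{ij}|>0$. Define $\beta^*_l=\operatorname{sgn}\Sigma_{lj}$, with $\operatorname{sgn}0=1$. Then $(\Sigma_0\beta^*)_j=\|\Sigma_0\beta^*\|_\infty=\lambda_1$.

Constants $c,C$ in this proof depend only on $\Sigma_0$. Fix a small $a>0$. Under $\Pi$, let a nonzero effect have magnitude $1+\varrho$ with probability $w=a\epsilon^B$, and magnitude $1$ otherwise. Take

$$
\lambda=\lambda_1-a,\qquad\lambda'=\lambda_1+a .
$$

Let $\mathcal E_0=\mathbb E[\beta_G^\top\Sigma_0\beta_G]/B$ under $\Pi^\nabla$, so that $\epsilon\le\mathcal E_0\le\lambda_1\epsilon$. Set $\tau_0^2=\mathcal E_0/\delta$.

We choose $C_0$ large after fixing $a$. This makes $\theta$ in Lemma 3 as small as we need. It also gives $\tau_0^{-2}\ge cC_0\log(e/\epsilon)$, so any constant multiple of a fixed power of $\epsilon$ can be absorbed into a factor $e^{\pm a/\tau_0^2}$.

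Under either prior, $\|y\|^2=(1+O(a))\mathcal E_0p$ w.h.p., and hence $\tau\le(1+Ca)\tau_0$. By Lemmas 1 and 3, all but a fraction $a\epsilon^{B+1}$ of the blocks have $\|g_G\|_*\le a/2$. Call these blocks *quiet*.

*Step 1: equal effects.* In a quiet block with $\beta_G=\beta^*$, we have $(\Sigma_0\beta_G+g_G)_j>\lambda$. Some variable in that block is therefore selected, and it is a true variable. This gives at least $c\epsilon^Bp$ true selections.

Now suppose that a null $l$ is selected in some block. The point $v=(\lambda/\lambda_1)\Sigma_0\beta_G$ lies in $[-\lambda,\lambda]^B$, and $|v_l|\le\lambda-\lambda/\lambda_1$. Projections are contractions, so

$$
1-a\le\lambda/\lambda_1\le\|\lambda s_G-v\|_*\le\|g_G\|_*+Ca .
$$

Thus $\|W_G\|_*\ge1-Ca$, apart from $o(p)$ blocks. Lemma 1 and the Gaussian tail bound give

$$
\mathrm{FDP}_\lambda(\Pi^\nabla)\le\exp\Big(-\frac{1-Ca}{2\tau_0^2}\Big).\tag{4.6}
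$$

*Step 2: power and residual under $\Pi$.* At $\lambda'$, nothing is selected in a quiet block that contains no effect of magnitude $1+\varrho$. Hence at most $Ca\epsilon^{B+1}p$ variables are selected. For small $a$, this proves the inequality between the TPPs.

In those same blocks, $\lambda's_G=\Sigma_0\beta_G+g_G$. Each other block contributes a bounded amount to $\langle s,\beta\rangle$. Therefore

$$
\|r\|\,\|y\|\ge\langle r,y\rangle=\lambda'\langle s,\beta\rangle\ge(1-Ca)\mathcal E_0p ,
$$

and so $\tau\ge(1-Ca)\tau_0$.

*Step 3: false selections under $\Pi$.* Consider the pattern $\beta'=\beta^*-e_j+\Sigma_{ij}e_i$. Its coordinate $j$ is null, and its coordinate $i$ has magnitude $1+\varrho$. It occurs with probability at least $w(\epsilon/4)^B$. Put

$$
g^\star=\Sigma_0\Big(e_j-\Sigma_{ij}e_i+\frac a{\lambda_1}\beta^*+ae_j\Big),\qquad\text{so that}\qquad\|g^\star\|_*^2\le1-\varrho^2+Ca .
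$$

For the pattern $\beta'$, the field $g^\star$ and the penalty $\lambda'$, equation (4.1) is solved by $b=ae_j$ and $s=\Sigma_0\beta^*/\lambda_1$. By Lipschitz continuity and Lemma 3, the null $j$ is selected whenever $\beta_G=\beta'$ and $\|W_G-g^\star\|_*\le ca$, apart from $o(p)$ blocks.

The FDP is at least the number of false selections divided by $p$. Lemma 1 and (4.2) therefore give

$$
\mathrm{FDP}_{\lambda'}(\Pi)\ge\exp\Big(-\frac{1-\varrho^2+Ca}{2\tau_0^2}\Big).
$$

For small $a$, comparison with (4.6) proves the theorem with $c_0=\varrho^2/(4\lambda_1)$. ∎

### 4.3 The lower boundary

We first solve (4.1) for one pair with $g=0$. Flip signs so that both coefficients are nonnegative. The correlation then becomes $\omega=\pm\rho$. For two true variables, the two values are equally likely and independent of the magnitudes.

Let $t_1\ge t_2\ge0$ be the magnitudes divided by $\lambda$. Let $N$ count the coordinates with $|s_j|=1$, and let $Q=(\beta-b)^\top\Sigma_0(\beta-b)/\lambda^2$. Substitution into (4.1) verifies the following table.

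| Condition | $b/\lambda$ | $N$ | $Q$ |
|---|---|---|---|
| $t_1+\omega t_2<1$ | $(0,0)$ | $0$ | $t_1^2+t_2^2+2\omega t_1t_2$ |
| $(1+\omega)t_2<1\le t_1+\omega t_2$ | $(t_1+\omega t_2-1,\ 0)$ | $1$ | $1+(1-\rho^2)t_2^2$ |
| $(1+\omega)t_2\ge1$ | $(t_1,t_2)-\frac{1}{1+\omega}(1,1)$ | $2$ | $2/(1+\omega)$ |

Nulls are never counted in $N$, and $Q\le2/(1-\rho)$. Define

$$
x(\lambda)=\tfrac12\mathbb EN,\qquad\mathcal E(\lambda)=\tfrac12\mathbb EQ .
$$

The table shows that $\lambda^2\mathcal E(\lambda)$ is nondecreasing in $\lambda$.

**Lemma 5.** *Let $a=\delta^{-1/4}$. There is $C=C(\rho,\epsilon,u)$ such that, for $\delta\ge C$ and every prior with random signs, the following hold w.h.p. for all $\lambda\in\Lambda$:*

$$
x((1+a)\lambda)-Ca^2\le\epsilon\,\mathrm{TPP}_\lambda\le x((1-a)\lambda)+Ca^2,\tag{4.7}
$$

$$
\Big|\frac1\delta\log\mathrm{FDP}_\lambda+\frac J{\mathcal E(\lambda)}\Big|\le Ca\qquad\text{whenever }\mathrm{TPP}_\lambda\ge u .\tag{4.8}
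$$

We first deduce the theorem from this lemma.

*Proof of Theorem 3.* Lemma 5 and the monotonicity of $\lambda^2\mathcal E(\lambda)$ have two consequences. In both, $\nu>0$ is small and fixed, and $o(1)\to0$ as $\delta\to\infty$, uniformly in the prior.

- **(U)** If $x(\lambda_0)\ge\epsilon u+\nu$, then $\mathrm{FDP}^*\le\exp\{-\delta(J/\mathcal E(\lambda_0)-o(1))\}$. To see this, use the penalty $\lambda_0/(1+a)$.
- **(L)** If $\mathcal E\ge x+\kappa x^2-\nu$ for all penalties, then $\mathrm{FDP}^*\ge\exp\{-\delta(I^\Delta+O(\nu)+o(1))\}$. To see this, apply the assumed inequality at $(1-a)\lambda$.

It remains to compare $\mathcal E$ with $x+\kappa x^2$. Put $D=Q-N$, so that $\mathcal E=x+\frac12\mathbb ED$. When $N=2$, we have $D=-2\omega/(1+\omega)$, whose average over $\omega=\pm\rho$ is $2\kappa$.

*(a)* For any $\lambda$, at most one level of $\Pi^\Delta$ lies in $(\lambda/\sqrt M,\lambda\sqrt M)$. Let $\mu=\mathbb P(|\Pi^\Delta|\ge\lambda\sqrt M)$. For large $M$, the table gives

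$$
x=\mu+O(1/m),\qquad\mathcal E=\mu+\kappa\mu^2+O(1/m+1/M).
$$

As $\lambda$ varies, $\mu$ takes every multiple of $\epsilon/m$ in $[0,\epsilon]$. Now apply (L) and (U).

*(b)* We prove that $\mathbb ED\ge2\kappa x^2$ for every prior and every penalty. Call a normalized magnitude $t=|\Pi|/\lambda$ *high* if $t\ge1$ and *low* if $0<t<1$. Let

$$
\mu=\mathbb P(t\ge1),\qquad\zeta=\mathbb E[t^2;\,t<1].
$$

Pairs with exactly one true variable contribute $2(1-\epsilon)\zeta$ to $\mathbb ED$.

Next consider a pair with two high magnitudes. If $\omega=\rho$, then $N=2$. If $\omega=-\rho$, the three rows of the table give, respectively,

$$
D\ge2(1-\rho)\ge1-\rho^2,\qquad D\ge1-\rho^2,\qquad D=\frac{2\rho}{1-\rho}.
$$

The condition $\rho\le\rho^*$ says exactly that $1-\rho^2\ge2\rho/(1-\rho)$. These pairs therefore contribute at least $2\kappa\mu^2$.

The remaining nonzero pairs have two true variables, at least one of them low. Unless a magnitude lies in $[1/2,1)$, such a pair has $D\ge0$, and $N$ is at most its number of high coordinates. The exceptional pairs have probability at most $8\epsilon\zeta$. They satisfy $N\le2$ and, since $\rho<1/3$, also $D\ge-1/2$.

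Combining the three cases,

$$
\mathbb ED\ge2\kappa\mu^2+(2-6\epsilon)\zeta,\qquad x\le\mu+8\epsilon\zeta .
$$

Since $x\le\epsilon$, we have $x^2-\mu^2\le16\epsilon^2\zeta$. Using $\epsilon\le1/4$ and $\kappa<1/8$, we conclude that

$$
\mathbb ED-2\kappa x^2\ge(2-6\epsilon-32\kappa\epsilon^2)\zeta\ge0 .
$$

Part (b) follows from (L).

*(c)* Take $\lambda_0=1$. Give the magnitudes $R$, $1+1/R$ and $1/R$ the probabilities $\mu_0$, $\mu_1$ and $\epsilon-\mu_0-\mu_1$, and write $\mu=\mu_0+\mu_1$.

For large $R$, a pair with magnitudes $R$ and $1+1/R$ and with $\omega=-\rho$ has $N=1$. Its value of $D$ is $2\rho/(1-\rho)-\Gamma+O(1/R)$. The table therefore gives

$$
x=\mu-\tfrac12\mu_0\mu_1-\tfrac12\mu_1^2,\qquad
\mathbb ED=2\kappa\mu^2-\Gamma\mu_0\mu_1+O(\mu_1^2+1/R).
$$

Consequently,

$$
\mathbb ED-2\kappa x^2=\mu_0\mu_1(2\kappa\mu-\Gamma)+O(\mu_1^2+1/R).
$$

Choose $\mu_1$ small, choose $\mu_0$ so that $x=\epsilon u$, and then take $R$ large. Since $2\kappa\epsilon u<\Gamma$, the last expression is negative, so $\mathcal E<\epsilon u+\kappa\epsilon^2u^2$. This strict inequality persists if we increase $\mu_0$ slightly to make $x>\epsilon u$. Now apply (U).

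For $\Pi^\nabla$ at $\lambda_0=1$, the table gives

$$
x=\epsilon-\frac{\epsilon^2}2,\qquad\mathcal E=x+\frac{\epsilon^2}2\Big(\frac1{1+\rho}-\rho\Big).
$$

If $\rho\ge1/2$, then $\mathcal E-x\le\epsilon^2/12<\kappa x^2$. Statement (U) proves the last assertion. ∎

*Proof of Lemma 5.* Let $b^0,s^0$ denote the solution with zero field in every pair, and let $h^0=\beta-b^0$. Then $\|h^0\|\le C\lambda\sqrt p$. The actual solution satisfies (4.1) blockwise with the field $(X^\top X-\Sigma)h$, and w.h.p. $\|X^\top X-\Sigma\|\le C/\sqrt\delta$. Lipschitz continuity and the law of large numbers give

$$
\|\widehat\beta-b^0\|+\lambda\|s-s^0\|\le C\lambda\sqrt{p/\delta},\qquad
\tau^2=\frac{\lambda^2}{\delta}\big(\mathcal E(\lambda)+O(\delta^{-1/2})\big).\tag{4.9}
$$

By the table, each coordinate has an entry time $\ell_j$. It equals $|\beta_1|+\omega|\beta_2|$ for the larger member of a pair and $(1+\omega)|\beta_2|$ for the smaller. The solution is piecewise linear in $\lambda$, and its slopes give

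$$
|b_j^0|\ge\tfrac12(\ell_j-\lambda)\quad(\lambda\le\ell_j),\qquad
1-|s_j^0|\ge(1-\rho)(1-\ell_j/\lambda)\quad(\lambda\ge\ell_j).
$$

By (4.9), apart from $Ca^2p$ coordinates, those with $\ell_j\ge(1+a)\lambda$ are selected and those with $\ell_j<(1-a)\lambda$ are not. The Glivenko–Cantelli theorem gives (4.7).

Now suppose that $\mathrm{TPP}_\lambda\ge u$. Pairs with two true variables contribute at most $\epsilon^2$ to $x$. Since $u>\epsilon$, (4.7) shows that pairs of the form $(\beta_1,0)$ with $\beta_1\ge(1-a)\lambda$ have probability at least some $c(\epsilon,u)>0$. In particular, $\mathcal E(\lambda)$ is bounded away from zero.

For the upper bound on the FDP, suppose that coordinate 2 of a pair is null and that $b_2>0$; the other cases are symmetric. Equation (4.1) gives

$$
g_2-\rho g_1=\lambda(1-\rho s_1)+(1-\rho^2)b_2\ge\lambda(1-\rho).
$$

Since $\|g\|_*^2=g_1^2+(g_2-\rho g_1)^2/(1-\rho^2)$, we get $\|g\|_*^2\ge2J\lambda^2$. Apply Lemma 3 with $\theta=1/\delta$, followed by Lemma 1 and (4.9). The fraction of pairs containing a false selection is at most $\exp\{-\delta(J/\mathcal E-Ca)\}$. There are at least $uk$ selections, so the upper bound follows.

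For the lower bound, put

$$
g^\star=\lambda(0,1-\rho)+2a\lambda(1+\rho)(1,1),\qquad\|g^\star\|_*^2=\lambda^2(2J+O(a)).
$$

For any pair $(\beta_1,0)$ with $\beta_1\ge(1-2a)\lambda$, the solution of (4.1) at $g^\star$ is $b=(\beta_1-(1-2a)\lambda,\ 2a\lambda)$. The null is therefore selected whenever $\|W_G-g^\star\|_*\le ca\lambda$, apart from $o(p)$ pairs. This radius is much larger than $\tau$. Lemma 1, (4.2) and (4.9) give at least $p\exp\{-\delta(J/\mathcal E+Ca)\}$ false selections, which proves (4.8). ∎

## 5 Discussion

Under independent Gaussian predictors, the best and worst effect sizes for the Lasso can be named without further information. Our results show that no such description holds across covariances. The two extremal priors also differ in how fragile they are. For random signs and repeated blocks, equal effects lose their role under any correlation. For paired predictors, maximal heterogeneity keeps the best exponent up to $\rho^*$.

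Three questions remain.

- Theorem 3(b) concerns the exponential rate for large $n/p$. We do not know whether maximal heterogeneity is exactly optimal at fixed $n/p$ for small $\rho$.
- Our covariances are block diagonal, so the autoregressive design in the simulations of WYS is not covered.
- We have studied only the bulk of the path. Whether a well-conditioned design can also reverse the comparison for the rank of the first false variable is not addressed here.

## References

Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. *IEEE Transactions on Information Theory* 58.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. *Annals of Statistics* 51.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS* 110.

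Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. *Annals of Statistics* 46.

Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research* 15.

Ke, Z. T. and Wang, L. (2022). A comparison of Hamming errors of representative variable selection methods. *ICLR*.

Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Annals of Statistics* 49.

Su, W., Bogdan, M. and Candès, E. (2017). False discoveries occur early on the Lasso path. *Annals of Statistics* 45, with supplement.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society B* 58.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electronic Journal of Statistics* 7.

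Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Annals of Statistics* 40.

van de Geer, S. (2018). On tight bounds for the Lasso. *Journal of Machine Learning Research* 19.

Wang, H., Yang, Y., Bu, Z. and Su, W. J. (2020). The complete Lasso tradeoff diagram. *NeurIPS*. arXiv:2007.11078.

Wang, H., Yang, Y. and Su, W. J. (2022). The price of competition: effect size heterogeneity matters in high dimensions. *IEEE Transactions on Information Theory* 68. arXiv:2007.00566.

Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *Annals of Statistics* 37.

## Appendix A. Technical Proofs

### A.1 Proof of Lemma 1

The map $r^G(\cdot)$ is a translate of a convex projection. Hence

$$
\|r^G(v)-r^G(0)\|^2\le\langle r^G(v)-r^G(0),v\rangle\le\|v\|^2.\tag{A.1}
$$

*(a)* By uniqueness and the optimality conditions, $\widehat\beta_j=0$ if and only if $|X_j^\top r^{\{j\}}(X_j\beta_j)|\le\lambda$. Apply (A.1) with $v=X_j\beta_j$.

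*(b)* Fix $\lambda$, and abbreviate $r^G(0)$ to $r^G$. Given the other blocks, $W_G\sim\mathcal N(0,\|r^G\|^2\Sigma_0/n)$, so $W_G=O_{\mathbb P}(1)$. Blocks of one type are exchangeable and $\mathbb E\|\widehat\beta\|_1=O(p)$, so $h_G=O_{\mathbb P}(1)$. Since $r=r^G(X_Gh_G)$, inequality (A.1) gives

$$
\|r-r^G\|^2\le\langle\lambda s_G-W_G,h_G\rangle=O_{\mathbb P}(1).
$$

Let $G'$ be a second block of the same type. Repeating the argument with $G$ deleted gives $\|r^G-r^{G\cup G'}\|=O_{\mathbb P}(1)$. As $X_G$ is independent of this difference,

$$
W_G=X_G^\top r^{G\cup G'}+o_{\mathbb P}(1).
$$

The same holds for $G'$, and $\tau=\|r^{G\cup G'}\|/\sqrt n+o_{\mathbb P}(1)$.

Condition on all blocks other than $G$ and $G'$. The pairs $(\beta_G,X_G^\top r^{G\cup G'})$ and $(\beta_{G'},X_{G'}^\top r^{G\cup G'})$ are then independent. Each has the law in the statement, with $\|r^{G\cup G'}\|/\sqrt n$ in place of $\tau$. The product of two distinct centered summands therefore has expectation tending to zero. This proves convergence in $L^2$ at a fixed $\lambda$.

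For uniformity, note that on each linear piece of the path, $r=(I-P)y+\lambda v_0$. Here $P$ is an orthogonal projection and $v_0$ lies in its range. Thus $\|\partial_\lambda r\|\le\|r\|/\lambda$, and likewise for $r^G$. It follows that $\tau$ has an $O_{\mathbb P}(1)$ Lipschitz constant on $\Lambda$, and that $\mathbb E\int_\Lambda\|\partial_\lambda W_G\|^2\,d\lambda=O(1)$. By the Cauchy–Schwarz inequality,

$$
\operatorname{Ave}_G\|W_G(\lambda)-W_G(\lambda')\|\le O_{\mathbb P}(1)\,|\lambda-\lambda'|^{1/2}
$$

simultaneously on $\Lambda$. Convergence on finite grids now implies uniform convergence. ∎

### A.2 Proof of Lemma 2

It is standard that $\|\widetilde X\|\le K:=2+\delta^{-1/2}$ w.h.p. For a fixed unit vector $v$ and small $t>0$,

$$
\mathbb P(\|\widetilde Xv\|\le2t)\le(2\sqrt e\,t)^n .
$$

The unit vectors with at most $(1-c)n$ nonzero entries have a $(t/K)$-net of size at most $2^p(3K/t)^{(1-c)n}$. For small $t$, the product of this size and the probability above tends to zero. Hence w.h.p. $\|\widetilde Xv\|\ge t$ for all such vectors.

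For a general $v$, let $T$ index its $\min\{p,\lfloor n/2\rfloor\}$ largest entries in absolute value. Then $\|v_{T^c}\|\le C\|v\|_1/\sqrt n$, and $\|v_T\|\le C(\|\widetilde Xv\|+K\|v_{T^c}\|)$. ∎

### A.3 Proof of Lemma 3

Along the segment from $0$ to $X_Gh_G$, the map $r^G(\cdot)$ is piecewise affine with linear part $I-P_A$. Here $P_A$ is the projection onto the span of the columns in

$$
A=\{i\notin G:|X_i^\top r^G(v)|=\lambda\}.
$$

Integrating along the segment gives

$$
\lambda s_G=W_G+H_Gh_G,\qquad H_G=X_G^\top(I-\bar P)X_G,\tag{A.2}
$$

where $\bar P$ is an average of these projections.

It suffices to prove that $\|H_G-\Sigma_0\|\le C\theta$. Indeed, (A.2) then gives $\|h_G\|\le C(\lambda+\|W_G\|)$, and we can take $g_G=W_G+(H_G-\Sigma_0)h_G$.

Since $\|h\|_1=O(p)$ uniformly on $\Lambda$, all but $o(p)$ blocks have $\|h_G\|\le p^{1/4}$. For these blocks, throughout the segment,

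$$
\|r^G(v)\|\le\|y\|+O(p^{1/4})\le C\lambda\sqrt{\epsilon p}.
$$

Let $d=\min\{p,\lceil C_1\epsilon p\rceil\}$, where $C_1$ is a large constant. Then $d\log(ep/d)\le C\theta n$. For small $\theta$, the Gaussian operator norm bound and a union bound give $\|X_T\|^2\le4\|\Sigma_0\|$ for all $|T|\le d$.

If $|A|>d$, a subset $T\subset A$ of size $d$ would satisfy

$$
d\lambda^2=\|X_T^\top r^G(v)\|^2\le C'\lambda^2\epsilon p,
$$

with $C'$ independent of $C_1$. This is impossible for large $C_1$, so $|A|\le d$.

For a fixed set $A$ disjoint from $G$, the variable $n\|P_A\widetilde X_G\|_F^2$ is chi-square with at most $B|A|$ degrees of freedom. A union bound over $G$ and over all $A$ with $|A|\le d$ gives

$$
\|X_G^\top P_AX_G\|\le Cd\log(ep/d)/n\le C\theta .
$$

Finally, $\max_G\|X_G^\top X_G-\Sigma_0\|\to0$ in probability. This proves the first assertion.

For the second assertion, take $d=p$. No bound on $|A|$ is then needed, and the last display holds with $\theta=1/\delta$ and a constant depending only on $\Sigma_0$. ∎
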